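# Model Predictive Control under Limited Communication: Reaching Centrally Optimal Steady States with a Tight Quadratic Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract—** Plug-and-play model predictive control (MPC) keeps robots safe while their communication network changes, but its convergence guarantees allow deadlock. We give a multi-trajectory MPC scheme with a global guarantee. We assume that the agents are locally controllable along compact sets of steady states, start at rest, share a clock, communicate slightly beyond the collision distance, and can solve planning problems globally. If a central planner can attain some steady-state cost with $T$ short collision-free moves, then $N_a$ agents attain at most that cost within $108NN_a^2T$ steps, where $N$ is the prediction horizon. References connected to the start by a path of steady states with positive clearance are reached in finite time and held. The factor $N_a^2$ is optimal among deterministic controllers, even with instantaneous communication within each cluster. This lower bound uses nonconvex state constraints and unattainable references.

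## I. Introduction

Mobile robots that share a workspace usually communicate only over short distances. Links appear and disappear as the robots move, and the controller cannot refuse these plug-and-play (PnP) events. Saccani, Fagiano, Zeilinger and Carron [1] treated this situation with multi-trajectory MPC, in which a tracking trajectory and a safe trajectory share their first input. Their main result, [1, Proposition 1], gives recursive feasibility, constraint satisfaction, and convergence arbitrarily close to the best steady state reachable within one prediction horizon.

That steady state can be far from the reference, for instance when another agent stands in the way. In a crowded or cluttered workspace, progress may require long detours by agents that are out of contact with each other. This paper asks whether such agents can still reach what a central planner could reach, and how much longer they need.

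*Related work:* Bodmer et al. [2] decouple the problem of [1] by assigning cells to the agents, and prove safety and recursive feasibility with one exchange per step. Studt and Schildbach [3], [4] obtain safety and a Lyapunov-type decrease from state measurements alone. These theorems do not guarantee arrival at the reference. Tracking and cooperative MPC [5], [6] prove convergence by moving artificial references in small increments, under assumptions on the objective and the admissible references.

In motion planning, teams formed on contact appear in [7], [8]. Completeness is known for ensembles of planners that meet certain communication criteria [9], and for suitably structured environments [10]. The closest result is PRISM [11], which states completeness under limited communication for solvable tasks on grids. To our knowledge, earlier work gives neither global steady-state optimality for nonlinear agents in this setting nor a tight bound on the time lost to limited range.

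Our construction borrows several ideas. The two trajectories come from [1], and separation by cells is in the spirit of [2]. Merging groups only when their plans conflict is Standley's independence detection [12], a centralized technique. We also use merging by mutual choice [13], gossip on trees [14], label-based schedules as in rendezvous [15], and geometrically growing budgets [16]. The lower bound adapts pointer chasing [17]. The difficulty here is that a group loses contact as soon as it moves, and other agents may obstruct its attempts to meet again.

*Contributions:* First, we keep the safety guarantees of [1] and replace its one-horizon optimum by the optimum over centralized plans of any prescribed length, attained with a slowdown of $O(N_a^2)$. Constraints and costs may be nonconvex. In return, we need memory, a common clock and global solutions of group planning problems. Second, we prove a matching worst-case lower bound for deterministic controllers, on instances with nonconvex constraints and unattainable references.

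## II. Problem description

This section describes the agents and their network, and then defines the centralized benchmark.

### A. System setup

Agent $i\in\mathcal M=\{1,\dots,N_a\}$ has state $x_i\in\mathbb R^{n_i}$, position $p_i=C_ix_i\in\mathbb R^3$, and dynamics

$$x_i(k+1)=f_i(x_i(k),u_i(k)),\qquad (x_i(k),u_i(k))\in\mathcal X_i\times\mathcal U_i. \tag{1}$$

The constraint sets need not be convex, so they can describe obstacles. Let $\mathcal Z_i$ be a compact set of admissible steady states. Elements of $\mathcal Z=\prod_i\mathcal Z_i$ are called *configurations*.

The offset cost $V_i$ is continuous, zero at the reference $r_i$, and positive elsewhere. The reference need not belong to $\mathcal Z_i$. We write $V(x)=\sum_iV_i(x_i)$.

**Assumption 1.** There are $N\ge1$, $\delta_0>0$ and $\alpha\in\mathcal K_\infty$ such that, for every $i$, any $z,z'\in\mathcal Z_i$ with $\|z-z'\|\le\delta_0$ are joined by an admissible $N$-step trajectory contained in the *cell*

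$$\mathcal B(z,z')=\Big\{x:\ \big\|x-\tfrac{z+z'}2\big\|\le\alpha(\|z-z'\|)\Big\}.$$

**Remark 1.** The linearization at each equilibrium is assumed controllable in [1]. This implies Assumption 1 for continuously differentiable dynamics and compact sets of equilibria in the interior of the constraints (Lemma 5).

### B. Communication and network topology

As in [1], each agent has a communication set $\mathcal C_i(p_i)=p_i\oplus\mathcal D_i$. Two agents are *neighbors* when these sets intersect. The connected components of the resulting graph are called *clusters*.

**Assumption 2.** Neighbors can exchange one message, of unrestricted size, per time step. All agents know the time $k$, the number $N_a$ and the common design constants. Otherwise, each agent initially knows only its own label and data.

### C. Collision avoidance

Agent $i$ occupies a nonempty compact set $\mathcal Q_i(x_i)$. For a given $d_{\min}>0$, we require at all times

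$$g_{ij}(x_i,x_j):=\operatorname{dist}(\mathcal Q_i(x_i),\mathcal Q_j(x_j))-d_{\min}\ge0,\qquad i\ne j. \tag{2}$$

A configuration or path has *clearance* $\eta$ if all $g_{ij}\ge\eta$ on it.

**Assumption 3.** Each $\mathcal Q_i$ is Lipschitz in the Hausdorff distance, and the state norms are scaled so that the constant is at most one. There is $\rho>0$ such that $i$ and $j$ are neighbors whenever $g_{ij}\le2\rho$.

The second condition holds if each communication set contains the body inflated by $d_{\min}/2+\rho$. The margin $\rho$ may be arbitrarily small. We fix $\delta\in(0,\delta_0]$ with

$$\delta/2+\alpha(\delta)\le\rho. \tag{3}$$

### D. Problem formulation

**Definition 1 (Plans).** A *move* of agent $i$ is a pair $(z,z')\in\mathcal Z_i^2$ with $\|z-z'\|\le\delta$. It is a *hold* if $z=z'$. Moves of two agents are *compatible* if (2) holds on the product of their cells. A *script* is a sequence of consecutive moves. A *plan* of length $T$ for $G\subseteq\mathcal M$ gives each member a script of $T$ moves, with simultaneous moves pairwise compatible.

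A cell is symmetric in its endpoints and contains them, and $\mathcal B(z,z)=\{z\}$. This gives the following property.

**(P)** Compatibility is preserved when a move is reversed or replaced by a hold at either endpoint. Plans can be reversed, concatenated, padded with holds, and restricted to subsets of agents.

**Definition 2 (Centrally optimal cost).** For a collision-free configuration $z$, let $V^*(z,T)$ be the least final cost of a plan of length $T$ for $\mathcal M$ that starts at $z$. Let $V^*(z,\infty)=\inf_TV^*(z,T)$.

The minimum exists because compatibility is a closed condition and $\mathcal Z$ is compact. Corollary 1 relates plans to continuous paths and to trajectories that do not stop between moves.

**Problem 1.** From a collision-free configuration $x(0)=z^0$, reach a configuration of cost at most $V^*(z^0,T)$, without knowing $T$, while satisfying (1) and (2) through all topology changes.

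**Remark 2.** A moving team can first follow the safe trajectories of [1] to rest, provided they end in the sets $\mathcal Z_i$. In particular, the controller of [1] can be used up to any agreed time before the present scheme starts.

## III. Plug-and-play multi-trajectory MPC

Time is divided into *blocks* of $N$ steps. At the start of a block, each agent proposes a move from its current steady state. It sends this proposal, and everything it has stored, to its neighbors. Two neighbors with incompatible proposals have a *conflict*, which both detect. An agent involved in a conflict holds for that block. Every other agent executes its proposal.

Let $(z_i,z_i')$ be the move being executed, and let $\nu\in\{1,\dots,N\}$ steps remain in the block. Superscripts $t$ and $s$ denote the tracking and safe trajectories. With any tracking stage cost $l_i^t$, agent $i$ considers the finite-horizon optimal control problem (FHOCP)

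$$
\begin{aligned}
\min_{U^t,U^s}\quad&\sum_{j=0}^{N-1}l_i^t(x_j^t,u_j^t)\\
\text{subject to}\quad&x_0^{t,s}=x_i(k),\qquad u_0^t=u_0^s,\\
&x_{j+1}^{t,s}=f_i(x_j^{t,s},u_j^{t,s}),&&0\le j<N,\\
&(x_j^{t,s},u_j^{t,s})\in\mathcal X_i\times\mathcal U_i,&&0\le j<N,\\
&x_j^s\in\mathcal B(z_i,z_i'),&&0\le j\le N,\\
&x_j^s=z_i',&&\nu\le j\le N.
\end{aligned}\tag{4}
$$

It applies the common first input. Problem (4) involves one agent only, and any feasible solution suffices for our results. It remains to choose the proposals.

## IV. MPC design and theoretical analysis

The agents rehearse their plans, merge into groups when the plans conflict, and commit once no conflict remains.

### A. Epochs and group plans

The scheme runs in *epochs* $e=0,\dots,E$, where $E\in\mathbb N\cup\{\infty\}$ is a design parameter. If $E$ is finite, all agents hold after epoch $E$. Epoch $e$ has budget $T_e=3^e$, and its initial configuration $b$ is called the *base*.

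The agents are partitioned into *groups*, which are singletons at the start of each epoch. Members of a group need not be in contact. The label of a group is the smallest label of its members.

The plan $\pi(G)$ minimizes the final cost $\sum_{i\in G}V_i$ over all plans of length $T_e$ for $G$ from the base. It ignores the other agents. Ties are broken by a common rule that selects the all-hold plan whenever that plan is optimal.

### B. Runs and rendezvous

A *run* lasts $2T_e$ blocks and starts at the base, with a script of length $T_e$ for each agent. In the first half, each agent proposes the moves of its script until its first conflict, and proposes holds afterwards. In the second half, it retraces the moves it actually executed, in reverse order. The *executed script* of a run refers to the first half.

**Definition 3 (Rendezvous).** A rendezvous of $i,j\in G$ is a plan of length $T_e$ for $\mathcal M$ from the base in which all agents outside $G$ hold, and $i,j$ are neighbors at the start of some block.

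All members of $G$ store the same *record*. It contains the member list, the members' data $(\mathcal Z_i,\mathcal Q_i,V_i,b_i)$ with their norms, a rooted spanning tree on $G$, and a rendezvous for each tree edge.

### C. Merging the groups

A *cycle* consists of the following $3N_a+1$ runs. Agents with no assigned script hold.

1. **$N_a$ solo runs.** In the $i$th, the group with label $i$, if there is one, uses its plan.
2. **One joint run.** Every agent uses the script that it executed in the solo run of its group.
3. **$2N_a$ gossip runs.** Runs $i$ and $N_a+i$ belong to the group containing $i$. In its first $2(|G|-1)$ runs, group $G$ replays the rendezvous of its tree edges, from the leaves to the root and then in reverse order.

The solo runs ensure that the scripts of the joint run avoid the bases of all other groups. This is what allows an encounter to be replayed without help from outsiders.

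Two distinct groups are *adjacent* if their members have a conflict in step 1 or 2. A *stage* consists of two cycles. After the first, each group selects its adjacent group of smallest label, if it has one. The second cycle repeats the same motion and delivers these selections.

At the end of the stage, groups $G,H$ that selected each other merge. Their trees are joined by the pair $\{i,j\}$ of their first mutual conflict, with ties broken by labels. The new rendezvous consists of the scripts executed by $G\cup H$ in the run of that conflict, with everyone else holding.

An epoch consists of $N_a-1$ stages followed by a *commitment*. In the commitment, all groups execute their current plans as in the first half of a run, and do not return.

### D. Theoretical analysis

**Assumption 4.** The plans $\pi(G)$ are computed to global optimality.

This takes the place of [1, Assumption 4], which requires a global solution of each cluster's FHOCP at every step. Group problems can be much larger, and computation time is not counted below. Hard computations are inherent in the task, since coordinating rectangles in a box is already PSPACE-hard [18].

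**Proposition 1.** Let Assumptions 1–4 hold, let $z^0\in\mathcal Z$ be collision-free, and let $\tau_e$ be the time at which epoch $e$ ends.

(i) Problem (4) is recursively feasible, and (1) and (2) hold for all $k\ge0$.

(ii) The cost $V(x(\tau_e))$ is nonincreasing in $e$. For every integer $T\ge1$ with $2T-1\le3^E$, some epoch satisfies

$$\tau_e\le108\,NN_a^2\,T,\qquad V(x(\tau_e))\le V^*(z^0,T). \tag{5}$$

(iii) If a plan of such a length $T$ leads from $z^0$ to $r$, then $x(k)=r$ for all $k\ge108NN_a^2T$.

(iv) If $E$ is finite, the team rests from time $\tau_E$ on. For each instance and each $\epsilon>0$, its final cost is at most $V^*(z^0,\infty)+\epsilon$ for all sufficiently large $E$.

(v) If $r\in\mathcal Z$ has positive clearance, it is Lyapunov stable with respect to initial configurations in $\mathcal Z$.

**Corollary 1.** Under the same assumptions, fix $\eta>0$.

(a) There is $\bar T$, depending only on $\mathcal Z,\alpha,\delta,\eta$, with the following property. Every $z'$ joined to $z^0$ by a continuous path in $\mathcal Z$ of clearance $\eta$ is the end of a plan of length $\bar T$ from $z^0$. Hence a finite $E$ with $3^E\ge2\bar T$ gives a final cost of at most $V(z')$ for every such $z'$. With $E=\infty$, a reference joined to $z^0$ by such a path is reached in finite time and held.

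(b) Let the norms be Euclidean and the bodies be balls centered at $p_i$. Let $\mathcal Z_i=\mathcal P_i\times\mathcal Y_i$, with positions in $\mathcal P_i$ and the other components in a path-connected set $\mathcal Y_i$. Suppose that some centralized controller steers $z^0$ to $r\in\mathcal Z$ in $K$ steps, with displacements at most $\bar v$ per step. Suppose also that the linearly interpolated positions stay in $\prod_i\mathcal P_i$ with clearance $\eta$. Then, for $E=\infty$,

$$x(k)=r\qquad\text{for all }k\ge108NN_a^2(c_1K+c_2).$$

The constants depend only on $\bar v,\eta,\alpha,\delta$ and the largest packing number of the sets $\mathcal Y_i$.

The product form in (b) is the natural one for the position-invariant agents of [1].

To state the converse, call a deterministic controller *local* if it has the initial information of Assumption 2 and each input depends only on the agent's history. We now allow all members of a cluster to pool their entire histories at every step. A controller is *safe* if it maintains (1) and (2) from every collision-free configuration.

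**Proposition 2.** Consider single integrators with box-shaped bodies, points included, as specified in Section V.

(i) For every $N_a\ge32$ and every safe local controller, there are arbitrarily large $T$ and instances with $V_i(x_i)=\|x_i-r_i\|^2$ such that $V^*(z^0,T)=V^*(z^0,\infty)$, but

$$V(x(k))\ge V^*(z^0,T)+1\qquad\text{for all }k<N_a^2T/400.$$

These instances have nonconvex state constraints and unattainable references.

(ii) With general continuous offset costs, no safe local controller achieves $V(x(k))\to V^*(z^0,\infty)$ on all instances, even for $N_a=3$.

Thus (5) is optimal up to its constant. When the references are unattainable and $E=\infty$, the team may keep rehearsing forever. Part (ii) shows that an instance-dependent parameter such as $E$ cannot be avoided in general. All proofs are in the Appendix.

## V. Worst-case example

We construct the instances for Proposition 2(i). A ring of agents must agree on one of many parking positions, while information travels around the ring slowly.

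The dynamics are $x_i(k+1)=x_i(k)+u_i(k)$ in $\mathbb R^3$, with $\|u_i\|\le1$, $\mathcal Z_i=\mathcal X_i$ and $d_{\min}=1$. Bodies are axis-parallel boxes. Each communication set is the body enlarged by $2$ on every side, so two agents are neighbors exactly when their gap along each axis is at most $4$. Assumptions 1 and 3 and condition (3) hold with $N=\delta=\rho=1$ and $\alpha(s)=s/2$.

Set

$$\ell=\lfloor N_a/8\rfloor,\qquad m=2\ell,\qquad D=m\ell,\qquad W=(D+2)^m.$$

Take any integer $L\ge10W$, and put $S=10L$, $R=2L^2$ and $T=5L$.

**The ring.** List the integer points $q_0,\dots,q_{4\ell-1}$ of the boundary of $[0,\ell]^2$ counterclockwise from $q_0=(\ell,0)$, with indices modulo $4\ell$. Let $\xi_c=q_{c+1}-q_c$. Put $w_c=\xi_{c-1}+\xi_c$ at the four corners and $w_c=\xi_c$ elsewhere.

The position of ring agent $c$ has two coordinates $(a_c,t_c)$, both initially zero. Its body has height $10L$, and its footprint is a square of side $S-5$ centered at $Sq_c+a_cw_c$. Define

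$$n(c)=\min(c,4\ell-c),\qquad h_c=-(3L+5)\lfloor n(c)/2\rfloor.$$

For even $c$, the top face is at height $h_c+t_c$. For odd $c$, the bottom face is at height $h_c-t_c$.

The set $\mathcal X_c$ is a comb. Its spine is $\{0\le a\le L,\ t=0\}$, and its teeth, indexed by $v=0,\dots,W-1$, are

$$a=10v,\qquad 0\le t\le 2L+R-\sqrt{R^2-\|10v\,w_c\|^2}.$$

Each tooth has length in $[2L,2L+1]$. The reference has coordinates $(0,2L+R)$. Hence $V_c\ge R^2$, with equality at every tip, and $V_c\ge R^2+1$ when $t_c\le2L-\frac12$.

Nonconsecutive ring agents always have a horizontal gap of at least $5$. For the two agents flanking a corner $c$, the gap along $\xi_c$ is $5+a_{c+1}$. All other such pairs are at least two grid units apart along some axis.

Consecutive footprints overlap in the transverse direction, and their signed gap along $\xi_c$ is $5+a_{c+1}-a_c$. Call their link *shallow* if $\min(n(c),n(c+1))$ is even, and *deep* otherwise. On a shallow link, the vertical extents always intersect. On a deep link, the signed vertical gap is $3L+5-t_c-t_{c+1}$. Consequently, in every collision-free configuration:

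- **(F1)** If the agents of a shallow link are neighbors, one of them has $t=0$. Otherwise both are on teeth, and their gap is at least $5$ or at most $-5$.
- **(F2)** If the agents of a deep link are neighbors, both have $t\ge L$.
- **(F3)** If $t_c,t_{c+1}>2L-\frac12$, then $a_c\le a_{c+1}$.

**The posts.** Call agents $A=0$ and $B=2\ell$ the *ends*. An end *probes* a tooth when it is on that tooth with $t\ge L$.

Let $y$ be the lower right corner of the footprint of $A$ at $a_0=0$. A *post* at $A$ for the interval of teeth $[v',v'']$ is an immobile point agent at horizontal location $y+10(v',v'')$ and height $h_0+2L$. Its reference is its own position. Posts at $B$ are placed by a half-turn of the horizontal plane about the center of the ring, at height $h_{2\ell}+2L$.

On tooth $v$, the footprint of the end covers the post if $v\in[v',v'']$, and misses it by at least $10$ otherwise. Therefore:

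- **(F4)** A post is a neighbor of its end only if the end probes a tooth of its interval. On such a tooth, $t>2L-\frac12$ violates (2).

A post has a horizontal gap of at least $S-2L$ from every other ring agent. Posts for distinct intervals are not neighbors.

**The instances.** Let $I_0=\{0,\dots,W-1\}$. For $j=1,\dots,m$, split $I_{j-1}$ into $D+2$ equal intervals, and let $I_j$ be one of the $D$ inner ones, to be chosen in the proof. Put $A_j=A$ for odd $j$ and $A_j=B$ for even $j$. *Level $j$* consists of two posts at $A_j$, one for each interval of $I_{j-1}\setminus I_j$.

Instance $\Sigma_j$ contains the ring and levels $1,\dots,j$. The other $N_a-4\ell-2j\ge0$ agents are immobile points, parked at their references out of everyone's range.

## VI. Conclusion

Under Assumptions 1–4, short-range communication suffices to match every centralized plan in steady-state cost, and the worst-case slowdown is of order $N_a^2$. The scheme stops after each block and rehearses extensively, so it is best suited as a fallback for a faster controller. The benchmark does not cover all zero-clearance motions, or passages that a nonspherical body can traverse only dynamically. We do not determine the optimal slowdown for attainable references, for convex constraints, or for randomized controllers.

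## Appendix

Three lemmas prepare the proof of Proposition 1.

**Lemma 1.** Whatever moves are proposed, (4) is always feasible, the moves executed in each block are pairwise compatible, and (1) and (2) hold. Every run ends at the base.

*Proof.* Suppose a block starts at a collision-free configuration $z$. By (3), the cell proposed by $i$ lies within distance $\rho$ of $z_i$. Non-neighbors have $g_{ij}(z_i,z_j)>2\rho$, and $g_{ij}$ is 1-Lipschitz in each argument, so their proposals are compatible.

If two proposals are compatible, so are the executed moves, by (P). If they are incompatible, the two agents are neighbors and both hold. These holds are compatible because $z$ is collision-free.

At the start of the block, Assumption 1 supplies a safe trajectory, which also serves as the tracking trajectory. At each later step, shift the previous safe trajectory, append a steady input for $z_i'$, and use the result for both trajectories. Thus (4) stays feasible. The state remains in the cell and ends the block at $z_i'$. Hence (1) and (2) hold, and the next block starts at a collision-free configuration. Induction over blocks proves the first statement.

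The executed first half of a run is therefore a plan. By (P), its reverse is a plan too, so the second half has no conflicts and ends at the base. ∎

**Lemma 2.** At the start and end of every stage, all members of each group hold the same valid record. If some groups are adjacent in a stage, at least one merger occurs.

*Proof.* The first statement is trivial for singletons. Assume that it holds at the start of a stage.

Each gossip run belongs to one group, and all other agents hold. Its scripts form a plan by Definition 3, so the intended pair meets. The pass toward the root collects all information in the group, and the reverse pass distributes it. After the first cycle, all members therefore know their group's conflicts, executed scripts and adjacent groups, and they make the same selection.

The motion in a cycle depends only on the records, so all conflicts recur in the second cycle. The agents involved exchange what they have learned, and the gossip runs spread it. Thus all members of two mutually selecting groups $G,H$ learn of the selection and construct the same new record. Each group selects at most one other, so the mergers are disjoint.

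Old rendezvous remain valid for $G\cup H$. The new one reproduces the positions at which $i$ and $j$ were neighbors, so it remains to check that it is a plan for $\mathcal M$. Moves of two members are compatible by Lemma 1, and holds of two outsiders are compatible because the base is collision-free.

Consider a member and an outsider. The conflict did not occur in a third group's solo run, where both $G$ and $H$ hold. If it occurred in the solo run of $G$ or $H$, the outsider was holding at its base, and Lemma 1 applies. If it occurred in the joint run, each executed move of the member is a move from its executed solo script, or a hold at an endpoint of one. The outsider held at its base during that solo run, so Lemma 1 and (P) give compatibility.

Finally, let $G$ have the smallest label among the groups that have an adjacent group. The group selected by $G$ must select $G$, so these two merge. ∎

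**Lemma 3.** Epoch $e$ lasts at most $12N_a^2T_e$ blocks. Its commitment is a plan of length $T_e$ from the base $b$, with final cost $V^*(b,T_e)$.

*Proof.* The number of blocks is

$$\big(4(N_a-1)(3N_a+1)+1\big)T_e\le12N_a^2T_e.$$

Suppose a stage has no adjacent groups. Its earliest conflict, if there were one, would be within a group $G$. At that moment, the members of $G$ would all be holding at the base or all be proposing moves of $\pi(G)$. These proposals are compatible, so there is no conflict. The joint run then executes all the plans $\pi(G)$ in full, so together they form a plan for $\mathcal M$. All later stages of the epoch are identical.

If instead every stage has adjacent groups, Lemma 2 leaves a single group after $N_a-1$ stages. In both cases, the committed plans form a plan for $\mathcal M$ and are executed in full. The final cost is thus at least $V^*(b,T_e)$.

Conversely, the restriction of a centrally optimal plan to $G$ is a candidate for $\pi(G)$. Summing over the groups shows that the final cost is at most $V^*(b,T_e)$. ∎

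**Proof of Proposition 1.** Part (i) is Lemma 1.

For (ii), monotonicity follows from Lemma 3, because holding is a plan. The earlier commitments form a plan of length $(3^e-1)/2$ from $z^0$ to the base of epoch $e$. Reverse it and append any plan of length $(3^e+1)/2$ from $z^0$. The result has length $3^e$, so Lemma 3 gives

$$V(x(\tau_e))\le V^*\Big(z^0,\frac{3^e+1}2\Big),\qquad \tau_e\le12NN_a^2\sum_{e'=0}^e3^{e'}\le18NN_a^23^e. \tag{6}$$

The least $e$ with $3^e\ge2T-1$ satisfies $3^e\le6T$, which proves (5).

In case (iii), that epoch ends with zero cost, hence at $r$. In every later epoch, each singleton selects the all-hold plan. No conflict occurs and all cells are single points, so the state stays at $r$.

Part (iv) follows from (6) and Definition 2.

For (v), let $r$ have clearance $\eta>0$. Suppose $\max_i\|z_i^0-r_i\|\le s\le\delta$, with $s/2+\alpha(s)\le\eta/2$. In epoch 0, the plan of agent $i$ is the single move $(z_i^0,r_i)$. Its cell lies within $s/2+\alpha(s)$ of $r_i$, so these moves are compatible and no groups merge. The agents stay in these cells, end the epoch at $r$, and remain there. The bound $s/2+\alpha(s)$ tends to zero with $s$. ∎

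**Proof of Corollary 1.** Choose $s\in(0,\delta]$ with $s/2+\alpha(s)\le\eta/2$, and give $\mathcal Z$ the metric $\max_i\|z_i-z_i'\|$. By the Lipschitz property, moves of size at most $s$ from a configuration of clearance $\eta$ are compatible. For a compact set $\mathcal A$, let the packing number $P_s(\mathcal A)$ be the largest number of its points with pairwise distances above $s$.

(a) Sampling the path gives a chain from $z^0$ to $z'$ of configurations of clearance $\eta$, with steps at most $s$. Every such chain is a plan. In a shortest one, the points of even index are pairwise more than $s$ apart. Its length is therefore at most $\bar T=2P_s(\mathcal Z)$. Apply Proposition 1.

(b) Divide each step of the interpolated positions into $c_1=\lceil\bar v/s\rceil$ equal parts, keeping the other components at their initial values. Then move those components to their reference values, in parallel, along shortest chains in the sets $\mathcal Y_i$ with steps at most $s$. This takes at most $c_2=2\max_iP_s(\mathcal Y_i)$ moves and does not change the bodies. Apply Proposition 1(iii) with $T=c_1K+c_2$. ∎

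For the lower bound, fix a safe local controller and put $\Delta=(\ell-1)L$.

**Lemma 4.** Suppose that, in $\Sigma_{j-1}$, the end $A_j$ probes no tooth of $I_{j-1}$ before time $\theta$. Then $A_{j+1}$ has the same history in $\Sigma_{j-1}$ and $\Sigma_j$ before time $\theta+\Delta$.

*Proof.* Let $\kappa(c)$ be the first time at which the history of agent $c$, including that time's exchange, differs between the two executions. Set $\kappa=-1$ for the two posts of level $j$. Every other agent has the same state in both executions up to and including time $\kappa(c)$.

Suppose $\kappa(c)=k\ge0$ is finite, and let $U$ be the set of agents with $\kappa<k$. At time $k$, the neighbor graph on the agents outside $U$ is the same in both executions. The component of $c$ in this graph must have a neighbor in $U$ in at least one execution, since otherwise the pooled histories would agree. All members of this component receive the same pool as $c$, so all have $\kappa=k$.

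Induction on $k$ now gives a simple path from a post of level $j$ to $c$ with two properties. The times $\kappa$ are nondecreasing along it. Each agent after the first is, at its own time $\kappa$, a neighbor of its predecessor in at least one execution.

Apply this to $c=A_{j+1}$, assuming that its $\kappa$ is finite. Posts communicate only with their ends, so the path enters the ring at $A_j$ and follows one half of the ring. At time $\kappa(A_j)$, that end probes a tooth of $I_{j-1}$ in both executions, by (F4). Hence $\kappa(A_j)\ge\theta$.

The half ring alternates between $\ell$ deep and $\ell$ shallow links. Let $c_0,c_1,c_2,c_3$ be successive agents on it whose links are deep, shallow and deep. By (F2), $t_{c_1}\ge L$ at time $\kappa(c_1)$ in both executions. By (F1), one of the following holds at time $\kappa(c_2)$:

- $t_{c_1}=0$ in one execution. The unit speed bound then gives $\kappa(c_2)\ge\kappa(c_1)+L$.
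- $t_{c_2}=0$ in one execution, and hence in both. By (F2), $t_{c_2}\ge L$ at time $\kappa(c_3)$ in one execution, so $\kappa(c_3)\ge\kappa(c_2)+L$.

In either case, $\kappa(c_3)\ge\kappa(c_1)+L$. Agent $c_3$ plays the role of $c_1$ in the next such triple of links, and there are $\ell-1$ triples. Hence $\kappa(A_{j+1})\ge\theta+\Delta$. ∎

**Proof of Proposition 2.** (i) An end must return to the spine to change teeth. It therefore probes at most $m(\ell-1)<D$ distinct teeth before time $m\Delta$. For $j=1,\dots,m$ in turn, we can thus choose $I_j$ so that, in $\Sigma_{j-1}$, the end $A_{j+1}$ probes no tooth of $I_j$ before $m\Delta$.

We claim that, in $\Sigma_j$, the end $A_{j+1}$ probes no tooth of $I_j$ before $j\Delta$. This is vacuous for $j=0$. If it holds for $j-1$, Lemma 4 shows that $A_{j+1}$ behaves identically in $\Sigma_{j-1}$ and $\Sigma_j$ before $j\Delta$. The choice of $I_j$ then gives the claim for $j$.

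Consider $\Sigma_m$, where $I_m=\{v^*\}$. A central planner moves all ring agents along their spines, with equal values of $a$, to $a=10v^*$ in at most $2L$ moves. It then moves them to the tips in at most $2L+1$ moves. All distances between bodies remain at least $5$, so this is a plan of length at most $T$. Its cost $4\ell R^2$ is the least possible.

Conversely, if the cost is below $4\ell R^2+1$, every ring agent has $t>2L-\frac12$. Applying (F3) around the ring shows that all are on the same tooth. By (F4), that tooth is $v^*$. The claim for $j=m$ excludes this before time

$$m\Delta=\tfrac25\,\ell(\ell-1)T\ge\frac{(N_a-7)(N_a-15)}{160}\,T\ge\frac{N_a^2T}{400}.$$

(ii) Take point agents constrained to the segments

$$p_1=(0,t_1,0),\qquad p_2=(0.6,0,t_2),\qquad p_3=(1.2,-t_3,0),$$

where $t_1,t_2\in[0,10]$ and $t_3\in[0,\Lambda]$. Each starts at its largest value of $t$. The costs are $\psi(t_1)$, $2\psi(t_2)$ and $2\psi(t_3)$. Here $\psi\ge0$ is continuous and vanishes only at $0$, with $\psi(10)=1$ and $\psi>1$ on $[\frac12,\infty)\setminus\{10\}$. Constraint (2) implies $\max(t_1,t_2)\ge\frac12$ and $\max(t_2,t_3)\ge\frac12$.

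First replace agent 3 by a distant parked agent. The optimal cost is then $1$, attained only at the reachable point $(t_1,t_2)=(10,0)$. If the cost converges to $1$, compactness gives $k_1$ such that $t_1(k)\ge9$ for all $k\ge k_1$.

Now restore agent 3, with $\Lambda=k_1+10$. It has no neighbor up to time $k_1$. Agent 1 has no neighbor in either instance while $t_1\ge9$. By induction on time, agent 1 moves identically in both instances, so the cost is at least $1+2=3$ for all $k\ge k_1$. However, $(t_1,t_2,t_3)=(0,10,0)$ has cost $2$ and is reachable with clearance $0.2$. By Corollary 1(a), $V^*(z^0,\infty)\le2$. ∎

We finish with the standard argument behind Remark 1.

**Lemma 5.** Let each $f_i$ be continuously differentiable. Let $\mathcal Z_i$ be the state projection of a compact set of equilibria in the interior of $\mathcal X_i\times\mathcal U_i$, at which the linearization is controllable. Then Assumption 1 holds for every $N\ge\max_in_i$, with linear $\alpha$.

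*Proof.* Fix such an equilibrium $(z,\bar u)$. Let $\Phi(U)$ be the state reached from $z$ under $N$ inputs $U$, and let $\bar U$ be the constant sequence. The derivative $J=\Phi'(\bar U)$ is the $N$-step controllability matrix, so its pseudoinverse $J^+$ is a right inverse. By compactness, there are $\gamma,\varepsilon>0$, independent of the equilibrium, such that $\|J^+\|\le\gamma$ and

$$\|\Phi'(U)-J\|\le\frac1{2\gamma}\qquad\text{whenever }\|U-\bar U\|\le\varepsilon.$$

Let $s=\|z'-z\|\le\varepsilon/(2\gamma)$. The map $w\mapsto w+z'-\Phi(\bar U+J^+w)$ is a $\frac12$-contraction on the ball of radius $2s$, and it sends $0$ to $z'-z$. It therefore maps this ball into itself and has a fixed point.

The corresponding inputs steer $z$ to $z'$ and lie within $2\gamma s$ of $\bar U$. The intermediate states lie within $cs$ of $z$, for a uniform constant $c$. For uniformly small $s$ the trajectory is admissible, and we can take $\alpha(s)=(c+1)s$. ∎

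## References

[1] D. Saccani, L. Fagiano, M. N. Zeilinger, and A. Carron, "Model predictive control for multi-agent systems under limited communication and time-varying network topology," arXiv:2304.01649, 2023.

[2] S. Bodmer, D. Saccani, M. N. Zeilinger, and A. Carron, "Anytime plug-and-play control with contract-based distributed MPC," arXiv:2607.04215, 2026.

[3] M. Studt and G. Schildbach, "Decentralized contingency MPC based on safe sets for nonlinear multi-agent collision avoidance," arXiv:2605.10738, 2026.

[4] M. Studt and G. Schildbach, "Provably safe decentralized contingency MPC under state-only information and limited sensing for nonlinear multi-agent systems," arXiv:2608.30874, 2026.

[5] D. Limon, A. Ferramosca, I. Alvarado, and T. Alamo, "Nonlinear MPC for tracking piece-wise constant reference signals," *IEEE Trans. Automatic Control*, vol. 63, 2018.

[6] M. Köhler, M. A. Müller, and F. Allgöwer, "Distributed model predictive control for dynamic cooperation of multi-agent systems," arXiv:2504.00225, 2025.

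[7] C. M. Clark, S. M. Rock, and J.-C. Latombe, "Motion planning for multiple mobile robots using dynamic networks," in *Proc. IEEE ICRA*, 2003.

[8] M. Otte and N. Correll, "Dynamic teams of robots as ad hoc distributed computers: Reducing the complexity of multi-robot motion planning via subspace selection," *Autonomous Robots*, vol. 42, 2018.

[9] R. A. Knepper and D. Rus, "On the completeness of ensembles of motion planners for decentralized planning," in *Proc. IEEE ICRA*, 2013.

[10] M. Čáp, J. Vokřínek, and A. Kleiner, "Complete decentralized method for on-line multi-robot trajectory planning in valid infrastructures," arXiv:1501.07704, 2015.

[11] H. Lee, Z. Serlin, J. Motes, B. Long, M. Morales, and N. M. Amato, "PRISM: Complete online decentralized multi-agent pathfinding with rapid information sharing using motion constraints," arXiv:2505.08025, 2025.

[12] T. Standley, "Finding optimal solutions to cooperative pathfinding problems," in *Proc. AAAI*, 2010.

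[13] R. G. Gallager, P. A. Humblet, and P. M. Spira, "A distributed algorithm for minimum-weight spanning trees," *ACM Trans. Programming Languages and Systems*, vol. 5, 1983.

[14] S. M. Hedetniemi, S. T. Hedetniemi, and A. L. Liestman, "A survey of gossiping and broadcasting in communication networks," *Networks*, vol. 18, 1988.

[15] A. Dessmark, P. Fraigniaud, D. R. Kowalski, and A. Pelc, "Deterministic rendezvous in graphs," *Algorithmica*, vol. 46, 2006.

[16] R. A. Baeza-Yates, J. C. Culberson, and G. J. E. Rawlins, "Searching in the plane," *Information and Computation*, vol. 106, 1993.

[17] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Computing*, vol. 22, 1993.

[18] J. E. Hopcroft, J. T. Schwartz, and M. Sharir, "On the complexity of motion planning for multiple independent objects; PSPACE-hardness of the 'warehouseman's problem'," *Int. J. Robotics Research*, vol. 3, 1984.
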